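\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Efficient Stein estimators for sparse exponential random graph models with geometrically weighted statistics}
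\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In applications, exponential random graph models usually combine the edge count with geometrically weighted degrees and edgewise shared partners, and they are fitted to a single network which is sparse and clustered. We develop an asymptotic theory for this situation. As long as its degree parameters stay bounded, this specification cannot combine bounded mean degree with non-vanishing average clustering, whatever the other parameters and the decay. Any negative two-star coefficient, or a slowly growing bound on the degrees, repairs it. Almost all edges then lie either in no triangle or in cliques whose size is determined by the decay; this size changes from three to four at the customary decay $\log 2$. For the repaired model, away from phase transitions, we prove local asymptotic normality and a central limit theorem for the maximum likelihood estimator from one network. A Stein operator which adds and deletes cliques leads to an explicit estimator that needs no simulation and is asymptotically equivalent to maximum likelihood. In contrast, the efficiency of maximum pseudo-likelihood can be arbitrarily close to zero.
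\end{abstract}

\noindent\textbf{Keywords:} Clustering; degeneracy; efficiency; exponential random graph model; local asymptotic normality; Stein's method

\section{Introduction}

Large social networks have few edges per vertex and many triangles. Exponential random graph models (ERGMs) based on the triangle count are known to degenerate on such data. The standard remedy, due to \cite{SPRH,HH}, is to use geometrically weighted degrees and geometrically weighted edgewise shared partners instead. These models are fitted by Markov chain Monte Carlo approximations to the maximum likelihood estimator (MLE), or by the maximum pseudo-likelihood estimator (MPLE) of \cite{SI}, and normal confidence intervals are reported. To our knowledge, no limit theorem supports this practice for a single sparse network with non-vanishing clustering. It was not even known whether the models can generate such networks.

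The available theory concerns other situations. Dense models are studied in \cite{CD,MX} and more recently in \cite{Deb,MSW,LLL}, and fluctuations in a sparse model with edge, two-star and triangle counts are studied in \cite{sparse26}. Consistent estimation in sparse models whose statistics depend only on the degrees is obtained in \cite{Muk}. Shared partner statistics are covered by \cite{SS20,Ste,SS26}, but there the dependence is confined to known blocks or subpopulations, whose number tends to infinity. In \cite{KK}, the MLE is analysed in sparse models with independent dyads, and the case of triadic terms is examined by simulation.

Our starting point is the work of Fischer, Reinert and Xu \cite{FRX}, who apply Stein's method of moments \cite{Ebner} to ERGMs with many independent blocks. They use the Glauber dynamics operator of \cite{RR}, take the sufficient statistics as test functions, and arrive at the MPLE. They point out that other operators and test functions are available. This raises the question whether a better choice gives an estimator which avoids simulation and yet loses nothing against the MLE. We show that it does, for one network without any block structure. The results are as follows.
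\begin{itemize}
\item No monotone weighting of edgewise shared partners, combined with bounded degree terms, produces large graphs which are both sparse and clustered (Theorem \ref{thm_degenerate}). The obstruction is the formation of hubs.
\item If hubs are suppressed by a negative two-star coefficient or by a degree bound, then there is an explicit scaling of the parameters under which the graph is sparse and clustered. Up to $o(n)$ edges it is assembled from single edges and from cliques of explicit sizes (Theorem \ref{thm_structure}).
\item At every regular parameter, in the sense of Definition \ref{def_regular}, the model is locally asymptotically normal with an explicit information matrix, and the MLE is asymptotically normal at rate $\sqrt n$ (Theorem \ref{thm_lan}). For all but countably many decays, almost every parameter is regular. For every decay, all parameters with a small enough degree term are regular.
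\item A Stein estimator, computed from the list of triangles and one concave maximisation of fixed dimension, differs from the MLE by $o_{\PP}(n^{-1/2})$ at these parameters (Theorem \ref{thm_efficient}). The MPLE does not have this property (Theorem \ref{thm_mple}).
\end{itemize}

The closest earlier results are those of Chakraborty, van der Hofstad and den Hollander \cite{CHH}. They obtain linearly many triangles, and a consistent estimator, in a sparse ERGM whose statistic is the number of vertices in triangles, with a parameter of order $\log n$. Graphs built from edges and triangles are postulated as models in \cite{New,Mil,CJ}; here this structure is derived from the standard ERGM. Our proofs use the configuration model \cite{Bol}, the cluster expansion \cite{KP}, and an auxiliary variable and deconvolution argument modelled on the treatment of the Curie--Weiss model in \cite{EN}. The combinatorial core, Lemma \ref{lem_count}, is a stable, enumerative version of an inequality that also follows from Foster's theorem on effective resistances \cite{Fos}.

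Section \ref{sec_model} introduces the model and proves the degeneracy result. Section \ref{sec_stein} constructs the estimator, and Section \ref{sec_conv} contains the limit theorems. Two appendices collect the auxiliary results.

\section{The sparse geometrically weighted model}\label{sec_model}

We identify a graph $x$ on $[n]=\{1,\dots,n\}$ with its edge set, and write $\cE(x)$ for the number of edges and $d_i$ for the degree of $i$. A \emph{shared partner} of a pair $e=uv$ is a common neighbour of $u$ and $v$. We let $k_e$ be the number of shared partners of $e$, and $S(e)$ the set consisting of $u$, $v$ and these partners. For a known $\lambda\ge1$ put
\[
w(k)=\sum_{j=0}^{k-1}(1-1/\lambda)^j,\qquad \cG(x)=\sum_{e\in x}w(k_e).
\]
Then $\cG$ is the geometrically weighted edgewise shared partner statistic with decay $\log\lambda$. For $\lambda=1$ it counts the edges which lie in a triangle. Let $p\ge0$ and $o:\N_0\to\R^p$; geometrically weighted degrees correspond to a component $e^{-\alpha d}$ of $o(d)$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line.

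\begin{Definition}[Geometrically weighted ERGM]\label{def_model}
For $\beta=(\beta_1,\beta_2,\vartheta)\in\R^{2+p}$, the model assigns to $x$ a probability proportional to $\exp\langle\beta,s(x)\rangle$, where
\[
s(x)=\Big(\cE(x),\ \cG(x),\ \sum_{i=1}^n o(d_i)\Big).
\]
We write $\omega(d)=\exp\langle\vartheta,o(d)\rangle$.
\end{Definition}

The next theorem applies to this model with $r_k=\exp(\beta_1+\beta_2w(k))$, where $\beta_1$, $\beta_2$ and $\lambda$ may depend on $n$ in any way. Note that if the average local clustering coefficient is at least $\varepsilon$, counting vertices of degree below two as zero, then at least $\varepsilon n$ vertices lie in triangles.

\begin{Theorem}\label{thm_degenerate}
For $K,\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $(r_k)$ be a positive monotone sequence, let $|\log\omega|\le K$, and let $\PP(\X=x)$ be proportional to $\prod_{e\in x}r_{k_e}\prod_i\omega(d_i)$. Then
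\[
\PP\big(\cE(\X)\le Kn\text{ and at least }\varepsilon n\text{ vertices lie in triangles}\big)\le e^{-cn\log n}.
\]
\end{Theorem}

\begin{proof}
Removing $\omega$ changes probabilities by a factor of at most $e^{2Kn}$, so we take $\omega=1$. The normalising constant $Z$ is then at least $1$. Put $L=C_0\log n$, where $C_0$ is large in terms of $K$.

\emph{Case 1: $r_k>L(k+1)/n$ for some $k\le n-2$.} Let $\bar r=\max_{j\le n-2}r_j$. The graphs with at most $Kn$ edges have total weight at most $n^{2Kn}(1+\bar r)^{Kn}$. If $r$ is non-increasing, then $\bar r=r_0>L/n$, and the subgraphs of a complete bipartite graph give $Z\ge(1+\bar r)^{\lfloor n^2/4\rfloor}$. If $r$ is non-decreasing and $\bar r\ge2$, the complete graph gives $Z\ge\bar r^{\binom n2}$. If $r$ is non-decreasing and $\bar r<2$, then $k+1\le n/4$. Consider the graphs in which $k+1$ given vertices are adjacent to all others. Each of their edges has at least $k$ shared partners, so
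\[
Z\ge n^{-(k+1)n}(1+r_k)^{n^2/4}\ge\exp\{n(L/8-\log n)\}.
\]
In each of the three situations,
\begin{equation}\label{eq_case1}
\PP(\cE(\X)\le Kn)\le e^{-Ln/20}.
\end{equation}

\emph{Case 2: $r_k\le L(k+1)/n$ for all $k\le n-2$.} There are $e^{O(n)}$ degree sequences with $m\le Kn$ edges; fix one. An edge $uv$ satisfies $k_{uv}+1\le\sqrt{d_ud_v}$, so each graph with these degrees has weight at most $(L/n)^m\prod_id_i^{d_i/2}$. The number of such graphs is at most
\begin{equation}\label{eq_pairing}
\frac{(2m-1)!!}{\prod_id_i!}\le e^{O(n)}n^m\prod_id_i^{-d_i}.
\end{equation}
Their total weight is therefore at most $e^{O(n\log\log n)}\prod_id_i^{-d_i/2}$. Call $i$ high if $d_i>D:=n^{1/10}$, and low otherwise. If the degrees of the high vertices sum to at least $\varepsilon n/4$, this bound suffices.

Otherwise fewer than $\varepsilon n/2$ vertices are high or adjacent to a high vertex. A graph $x$ in our event then has at least $\varepsilon n/2$ edges which lie in triangles of low vertices. Assign one such triangle to each of these edges, and mark all edges independently with probability $1/2$. An edge is the only marked edge of its triangle with probability $1/8$. Hence we can delete $t=\lceil\varepsilon n/16\rceil$ edges between low vertices so that each of them has a low shared partner in the remaining graph $x'$.

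The degrees $d_i'$ of $x'$ can be chosen in $e^{O(n)}$ ways, and $\prod_id_i!/d_i'!\le D^{2t}$. Given $x'$, there are at most $\binom{\lfloor nD^2\rfloor}{t}\le e^{O(n)}D^{2t}$ choices for $x$. So for graphs in our event, \eqref{eq_pairing} improves by the factor $e^{O(n)}(D^4/n)^t\le e^{-cn\log n}$.
\end{proof}

Case 1 shows that a few hubs supply shared partners to all other edges at once, which a bounded degree term cannot prevent. We consider two ways of suppressing hubs.

\begin{Assumption}\label{ass}
The functions $1,d,o_1(d),\dots,o_p(d)$ on $\N_0$ are linearly independent, and one of the following holds.
\begin{itemize}
\item[(a)] The function $o$ is bounded, and the model is conditioned on $\max_id_i\le D_n$, where $\log n\le D_n=n^{o(1)}$. We put $\Theta=\R^{2+p}$.
\item[(b)] The last component $o_p(d)=\binom d2$ counts two-stars, and the other components are bounded. There is no conditioning. We put $D_n=\infty$ and $\Theta=\R^{1+p}\times(-\infty,0)$.
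\end{itemize}
\end{Assumption}

Assumption \ref{ass} is in force from now on. Locally uniformly on the closure of $\Theta$, it gives
\begin{equation}\label{eq_omega}
\omega(d)\le C,\qquad\omega(d+b)\le C\omega(d)\omega(b)\qquad(d,b\in\N_0).
\end{equation}
The scaling is determined by
\[
c_\lambda=\min_{k\ge1}\frac{k}{(k+2)w(k)},\qquad\varphi(k)=1-c_\lambda w(k),\qquad Q=\{q\ge2:\varphi(q-2)=2/q\}.
\]

\begin{Lemma}\label{lem_Q}
The minimum is attained. The set $Q$ is finite and contains $2$ and at least one other element, and
\[
\inf_{k+2\notin Q}\Big(\varphi(k)-\frac2{k+2}\Big)>0.
\]
We have $Q=\{2,3\}$ for $\lambda<2$, $Q=\{2,3,4\}$ for $\lambda=2$, and $3\notin Q$ for $\lambda>2$. Moreover $|Q|=2$ for all but countably many $\lambda$.
\end{Lemma}

\begin{proof}
The ratio $\lambda k/((k+2)w(k))=(1-2/(k+2))/(1-(1-1/\lambda)^k)$ tends to $1$ and is smaller than $1$ for large $k$. So the minimum is attained, and $\varphi(k)\to1-c_\lambda\lambda>0$. Since $\varphi(k)\ge2/(k+2)$ by the definition of $c_\lambda$, the first assertions follow. For $\lambda\le2$ and $k\ge2$ we have $w(k)\le2-2^{1-k}\le3k/(k+2)$, with equality throughout only if $\lambda=k=2$. For $\lambda>2$ we have $w(2)>3/2$, so $k=1$ is not a minimiser. Finally, a tie between two values of $k$ is a non-trivial polynomial equation in $1/\lambda$.
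\end{proof}

We move the origin of the parameter space by writing
\[
\beta_1=\theta_1-\log n,\qquad\beta_2=\theta_2+c_\lambda\log n,\qquad\theta=(\theta_1,\theta_2,\vartheta)\in\Theta.
\]
The first shift is the usual offset of \cite{KHM}. With $\varphi(x)=\sum_{e\in x}\varphi(k_e)$, the model becomes
\begin{equation}\label{eq_model}
\PP_\theta(\X=x)=Z_n(\theta)^{-1}\,n^{-\varphi(x)}e^{\langle\theta,s(x)\rangle}\,\one\{\max_id_i\le D_n\}.
\end{equation}

\begin{Remark}
In setting (a), the exact MLE fails if the degree bound is ignored. Let $x$ have at most $Kn$ edges, and maximise the unconditioned likelihood with $\vartheta$ in a compact set containing $0$. The Bernoulli graph with edge probability $1/n$ gives $x$ a likelihood of at least $n^{-Kn}e^{-n}$. By \eqref{eq_case1}, a maximiser therefore falls under Case 2, and has $\beta_1+\beta_2\le-\log n+\log\log n+O(1)$. The true value is $-(1-c_\lambda)\log n+O(1)$. The estimator of the next section does not use $D_n$.
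\end{Remark}

\section{Stein's method of moments}\label{sec_stein}

Call two edges of $x$ \emph{linked} if they lie in a common triangle. The classes of the equivalence relation generated by linking are the \emph{cells} of $x$. The quantities $\cE$, $\cG$ and $\varphi$ are additive over cells. For $q\in Q$, a cell which is a complete graph on $q$ vertices is a \emph{$q$-cell}; thus the $2$-cells are the edges in no triangle. All other cells are \emph{defects}.

Let $y$ be the union of the defects, $b_i$ the degree of $i$ in $y$, and $a_{i,q}$ the number of $q$-cells containing $i$. Then $d_i=b_i+\sum_{q\in Q}(q-1)a_{i,q}$. We put $a_i=(a_{i,q})_{q\in Q}$, $A_q=\sum_ia_{i,q}$ and $\bar a_q=A_q/n$. Further let
\[
\gamma_q=\frac{q-1}q,\qquad\zeta_q=\frac{q-1}2\big(\theta_1+\theta_2w(q-2)\big)-\frac{\log((q-1)!)}q .
\]
Apart from its effect on the degree term, a $q$-cell contributes the factor $(q-1)!\,n^{1-q}e^{q\zeta_q}$ to \eqref{eq_model}. The vector $\xi(\theta)=(\zeta,\vartheta)\in\R^Q\times\R^p$ has the form $\xi(0)+B\theta$, where $B$ has full column rank and is square if $|Q|=2$.

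Say that a set $T$ of $q$ vertices is \emph{available} in $x$ if no two of its vertices are adjacent or have a shared partner, and $d_i+q-1\le D_n$ for $i\in T$. Let $K_T$ be the complete graph on $T$, and put $\omega_q(d)=\omega(d+q-1)/\omega(d)$. For $q\in Q$ define
\begin{align*}
\mathcal A^q_\theta f(x)={}&(q-1)!\,n^{1-q}e^{q\zeta_q}\sum_{T\text{ available}}\ \prod_{i\in T}\omega_q(d_i)\,\big(f(x\cup K_T)-f(x)\big)\\
&+\sum_{K_T\text{ a $q$-cell of }x}\big(f(x\setminus K_T)-f(x)\big).
\end{align*}

\begin{Theorem}
For every $q\in Q$ and every function $f$ on graphs, $\E_\theta[\mathcal A^q_\theta f(\X)]=0$.
\end{Theorem}

\begin{proof}
On the support of \eqref{eq_model}, the map $x\mapsto x\cup K_T$ is a bijection from the graphs in which $T$ is available to the graphs in which $K_T$ is a cell. The coefficient of $T$ in the first sum is $\PP_\theta(x\cup K_T)/\PP_\theta(x)$. So the two sums cancel in expectation.
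\end{proof}

We now explain how these operators suggest an estimator. This derivation is only a motivation, and the proofs in Section \ref{sec_conv} do not rely on it. For $b\in\N_0$, $a\in\N_0^Q$ and $\tau=(\eta,\vartheta)\in\R^Q\times\R^p$, put $a!=\prod_qa_q!$ and
\[
t_b(a)=\Big(a,\ o\big(b+\textstyle\sum_q(q-1)a_q\big)\Big),\qquad\nu_{b,\tau}(a)=\frac1{a!}\exp\{\langle\tau,t_b(a)\rangle-\Lambda_b(\tau)\},
\]
where $\Lambda_b(\tau)$ makes $\nu_{b,\tau}$ a probability distribution. Take a test function $f=\sum_ig(a_i,b_i)$. Since most sets are available in a sparse graph, $\mathcal A^q_\theta f$ is close to
\[
\sum_i\Big\{e^{\eta_q}\omega_q(d_i)\big(g(a_i+\mathbf e_q,b_i)-g(a_i,b_i)\big)+a_{i,q}\big(g(a_i-\mathbf e_q,b_i)-g(a_i,b_i)\big)\Big\}.
\]
Here $\mathbf e_q$ is the $q$th unit vector, $e^{\eta_q}=e^{q\zeta_q}R_q^{q-1}$ and $R_q=n^{-1}\sum_j\omega_q(d_j)$. The choice $g=a_q$ gives the equation $\bar a_q=e^{\eta_q}R_q$, and eliminating $R_q$ yields
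\[
\zeta_q=\eta_q-\gamma_q\log\bar a_q.
\]
After summation over $q$, the expression in braces is a birth and death Stein operator for $\nu_{b_i,\tau}$. If $g(\cdot,b)$ solves its Stein equation with right-hand side $t_b-\nabla\Lambda_b(\tau)$, we obtain the equation $\sum_it_{b_i}(a_i)=\sum_i\nabla\Lambda_{b_i}(\tau)$.

\begin{Definition}[Clique Stein estimator]\label{def_est}
Let $\hat\tau=(\hat\eta,\hat\vartheta)$ maximise the concave function
\[
\tau\mapsto\sum_{i=1}^n\big\{\langle\tau,t_{b_i}(a_i)\rangle-\Lambda_{b_i}(\tau)\big\},
\]
and put $\hat\xi=\big((\hat\eta_q-\gamma_q\log\bar a_q)_{q\in Q},\hat\vartheta\big)$. If $|Q|=2$, let $\hat\theta=B^{-1}(\hat\xi-\xi(0))$. Otherwise let
\[
\hat\theta=(B^\top\hat J^{-1}B)^{-1}B^\top\hat J^{-1}(\hat\xi-\xi(0)),\qquad\hat J=\nabla^2\Lambda_0(\hat\tau)^{-1}-\diag\big((\gamma_q/\bar a_q)_{q\in Q},0\big).
\]
If one of the required quantities does not exist, let $\hat\theta=0$.
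\end{Definition}

The cells are found by listing the triangles, which takes $O(n+\sum_id_i^2)$ steps. Each $\Lambda_b$ is the logarithm of a rapidly convergent series that does not involve $n$.

\begin{Example}[Edges and shared partners]\label{ex}
Let $p=0$ and $\lambda<2$. Then $\nu_{b,\tau}$ is a product of two Poisson distributions, $\hat\eta_q=\log\bar a_q$, and
\[
\hat\theta_1=\log\bar a_2,\qquad\hat\theta_2=\tfrac13\log(2\bar a_3)-\log\bar a_2 .
\]
\end{Example}

\section{Convergence analysis}\label{sec_conv}

The limiting behaviour is governed by a maximisation over $\R^Q$. Put
\[
\mu_q=\mu_q(\eta,\theta)=e^{(\eta_q-\zeta_q)/\gamma_q},\qquad F(\eta,\theta)=\Lambda_0(\eta,\vartheta)-\sum_{q\in Q}\gamma_q\mu_q,\qquad\psi(\theta)=\sup_\eta F(\eta,\theta).
\]

\begin{Definition}\label{def_regular}
A parameter $\theta\in\Theta$ is \emph{regular} if $F(\cdot,\theta)$ has a unique maximiser $\eta^\star$ and $\nabla^2_\eta F(\eta^\star,\theta)$ is negative definite.
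\end{Definition}

\begin{Lemma}\label{lem_regular}
\begin{itemize}
\item[(i)] The set $\mathcal M(\theta)$ of maximisers of $F(\cdot,\theta)$ is non-empty and compact. If $\theta_n\to\theta$ and $\mathcal U\supset\mathcal M(\theta)$ is open, then $\limsup_n\sup_{\eta\notin\mathcal U}F(\eta,\theta_n)<\psi(\theta)$.
\item[(ii)] The regular parameters form an open set. For each $(\theta_1,\theta_2)$, every $\theta\in\Theta$ with $\vartheta$ close enough to $0$ is regular. If $|Q|=2$, then Lebesgue almost every $\theta\in\Theta$ is regular.
\end{itemize}
\end{Lemma}

\begin{proof}
The following estimates are locally uniform on the closure of $\Theta$, where $F$ and its derivatives in $\eta$ are jointly continuous. By \eqref{eq_omega},
\begin{equation}\label{eq_Fupper}
F(\eta,\theta)\le C+\sum_q(e^{\eta_q}-\gamma_q\mu_q).
\end{equation}
As $\gamma_q<1$, this tends to $-\infty$ when $\max_q\eta_q\to\infty$. If $\max_q\eta_q$ is bounded above, then $\partial_q\Lambda_0\ge\nu_{0,\tau}(\mathbf e_q)\ge ce^{\eta_q}$. Hence there is $R$ such that $\partial_qF=\partial_q\Lambda_0-\mu_q\ge ce^{\eta_q}/2$ for $\eta_q\le-R$. Raising a coordinate from below $-R-1$ to $-R$ thus increases $F$ by a fixed amount. So $F\le\psi-c$ outside a compact set, and (i) follows by continuity.

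Openness follows from (i) and local strict concavity. For $\vartheta=0$ we have $F=\sum_q(e^{\eta_q}-\gamma_q\mu_q)$, which has the unique non-degenerate maximiser $\eta_q=q\zeta_q$. The same argument then applies to small $\vartheta$.

If $|Q|=2$, we may fix $\vartheta$ and use $\zeta$ as the parameter. The function $\psi$ is locally Lipschitz in $\zeta$, hence differentiable almost everywhere. At a point of differentiability every maximiser satisfies $\mu(\eta,\theta)=\nabla_\zeta\psi$, so there is only one. Critical points of $F(\cdot,\theta)$ solve $\zeta_q=\eta_q-\gamma_q\log\partial_q\Lambda_0(\eta,\vartheta)$, and at such a point the Jacobian of the right-hand side is singular exactly when $\nabla_\eta^2F$ is. Sard's theorem completes the proof.
\end{proof}

For regular $\theta$ put $\tau^\star=(\eta^\star,\vartheta)$ and $m_q=\partial_q\Lambda_0(\tau^\star)=\mu_q(\eta^\star,\theta)$, and define
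\begin{equation}\label{eq_info}
V=\nabla^2\Lambda_0(\tau^\star),\quad\Omega=\diag\big((\gamma_q/m_q)_{q\in Q},0\big),\quad J=V^{-1}-\Omega,\quad\cI(\theta)=B^\top J^{-1}B.
\end{equation}
The matrix $V$ is positive definite by the linear independence in Assumption \ref{ass}. The Schur complement of the $\vartheta$-block in $J$ is $V_{\eta\eta}^{-1}-\Omega_{\eta\eta}$, which is positive definite because $\nabla^2_\eta F=V_{\eta\eta}-\Omega_{\eta\eta}^{-1}$ is negative definite. So $J$ and $\cI(\theta)$ are positive definite.

Since $F$ depends on $\theta$ only through $\xi$, we may regard $\psi$ and $\tau^\star$ as smooth functions of $\xi$ near $\xi(\theta)$. Then $\nabla_\xi\psi=\nabla\Lambda_0(\tau^\star)$ and $\xi=\tau^\star-((\gamma_q\log m_q)_q,0)$. Differentiation gives $d(\nabla_\xi\psi)=V\,d\tau^\star$ and $d\xi=JV\,d\tau^\star$. Therefore
\begin{equation}\label{eq_hess}
\nabla^2\psi(\theta)=\cI(\theta).
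\end{equation}

\subsection{Comparison with independent vertices}\label{sec_comp}

Let $\theta_n\to\theta\in\Theta$ and $\X\sim\PP_{\theta_n}$. We attach to $\X$ an auxiliary random vector $\eta\in\R^Q$ such that, given $\X$,
\begin{equation}\label{eq_gamma}
n\gamma_q\,\mu_q(\eta,\theta_n)\sim\mathrm{Gamma}(\gamma_qA_q+\tfrac12,1),\qquad\text{independently for }q\in Q.
\end{equation}
From now on $\tau=(\eta,\vartheta_n)$ is random, and $\mathbf a=(a_1,\dots,a_n)$.

\begin{Proposition}\label{prop_comp}
There are $\kappa=\kappa(\lambda)>0$ and distributions $\tilde\PP=\tilde\PP_n$ for $(\eta,y,\mathbf a)$ with the following properties.
\begin{itemize}
\item[(i)] Under $\tilde\PP$, given $(\eta,y)$, the $a_i$ are independent with distributions $\nu_{b_i,\tau}$.
\item[(ii)] Under $\tilde\PP$, the distance from $\eta$ to $\mathcal M(\theta)$ tends to $0$ in probability, $\tilde\E[\cE(y)]=O(n^{1-\kappa})$ and $\max_id_i=o_{\PP}(\log n)$. With probability tending to one, every component of $y$ has at most $2/\kappa$ edges.
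\item[(iii)] For large $n$, the law of $(\eta,y,\mathbf a)$ under $\PP_{\theta_n}$ has density at most $C$ with respect to $\tilde\PP$.
\end{itemize}
If $\theta$ is regular, then the following also hold.
\begin{itemize}
\item[(iv)] Let $f(a,b)$ be real and polynomially bounded, let $\sigma_f^2$ be the variance of $f(\cdot,0)$ under $\nu_{0,\tau^\star}$, and put $W_n(f)=n^{-1/2}\sum_i\{f(a_i,b_i)-\int f(\cdot,b_i)\,d\nu_{b_i,\tau}\}$. For uniformly bounded functions $g_n$,
\[
\E_{\theta_n}\big[g_n(\eta)e^{\mathrm iW_n(f)}\big]=\E_{\theta_n}[g_n(\eta)]\,e^{-\sigma_f^2/2}+o(1).
\]
\item[(v)] There are a constant $C(\theta)>0$ and smooth functions $\psi_n$ on a neighbourhood of $\theta$, not depending on the sequence $(\theta_n)$, such that $\nabla^2\psi_n\to\nabla^2\psi$ uniformly there and
\[
Z_n(\theta_n)=(C(\theta)+o(1))\,e^{n\psi_n(\theta_n)}.
\]
\end{itemize}
\end{Proposition}

\begin{proof}
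In Steps 1 and 2 we suppress the index of $\theta_n$.

\emph{Step 1: counting.} Let $y$ be a graph with degrees at most $D_n$ all of whose cells are defects, and let $\mathbf a\in(\N_0^Q)^n$. Suppose that $q$ divides $A_q$ for each $q$. Give vertex $i$ a total of $a_{i,q}$ stubs of type $q$, and split the stubs of type $q$ uniformly at random into groups of size $q$. This can be done in $A_q!/((A_q/q)!\,q!^{A_q/q})$ ways.

Call the outcome \emph{admissible} if replacing each group by a clique and adding $y$ gives a simple graph whose cells are these cliques and the cells of $y$. Let $\chi(y,\mathbf a)$ be the probability of this event. We set $\chi=0$ if the divisibility condition or the degree bound fails. Each graph with data $(y,\mathbf a)$ arises from exactly $\prod_ia_i!$ admissible outcomes. These graphs therefore contribute to $Z_n$ the amount
\begin{equation}\label{eq_weight}
\chi(y,\mathbf a)\,v(y)\prod_i\frac{\omega(d_i)}{a_i!}\prod_q\bigg[\frac{A_q!\;n^{-\gamma_qA_q}e^{\zeta_qA_q}}{(A_q/q)!\;q^{A_q/q}}\bigg],\qquad v(y)=n^{-\varphi(y)}e^{\theta_1\cE(y)+\theta_2\cG(y)}.
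\end{equation}

\emph{Step 2: decoupling.} Substituting for $n\gamma_q\mu_q$ gives
\[
\int_\R e^{\eta_qA_q-n\gamma_q\mu_q}\sqrt{\mu_q}\,d\eta_q=\gamma_q(n\gamma_q)^{-\gamma_qA_q-1/2}e^{\zeta_qA_q}\,\Gamma(\gamma_qA_q+\tfrac12).
\]
So the bracket in \eqref{eq_weight} equals $\sqrt n\,\varepsilon_q(A_q)$ times this integral, where the function $\varepsilon_q$ depends neither on $n$ nor on $\theta$. By Stirling's formula, $\varepsilon_q(A)\to(q/(2\pi\gamma_q))^{1/2}$ as $A\to\infty$. In particular $\chi^\ast=\chi\prod_q\varepsilon_q(A_q)$ is bounded.

Let $\tilde\PP$ be the normalisation of the measure
\[
v(y)\prod_q\sqrt{\mu_q}\,e^{-n\gamma_q\mu_q}\prod_i\frac{e^{\langle\tau,t_{b_i}(a_i)\rangle}}{a_i!}\,d\eta,
\]
in which $\mathbf a$ is unrestricted, and let $\tilde Z_n$ be its total mass. Then (i) holds, and under $\tilde\PP$ the conditional law of $\eta$ given $(y,\mathbf a)$ is \eqref{eq_gamma}. Consequently
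\begin{equation}\label{eq_density}
Z_n=n^{|Q|/2}\tilde Z_n\,\tilde\E[\chi^\ast],\qquad\frac{d\PP_\theta}{d\tilde\PP}=\frac{\chi^\ast}{\tilde\E[\chi^\ast]}.
\end{equation}
Summing over $\mathbf a$ and $y$ gives
\begin{equation}\label{eq_marginal}
\tilde Z_n=\int\prod_q\sqrt{\mu_q}\;e^{nF(\eta,\theta)}\,\Xi_n(\eta,\theta)\,d\eta,\qquad\Xi_n=\sum_y\prod_Hz(H),
\end{equation}
and the integrand is proportional to the density of $\eta$. Here $H$ runs over the connected components of $y$ that have an edge, $V(H)$ denotes the vertex set of $H$, and
\begin{equation}\label{eq_activity}
z(H)=v(H)\prod_{i\in V(H)}e^{\Lambda_{d_i(H)}(\tau)-\Lambda_0(\tau)}.
\end{equation}

\emph{Step 3: proof of (ii).} By Lemma \ref{lem_cluster}, $\log\Xi_n=o(n)$ uniformly in $\eta$. By \eqref{eq_Fupper}, the integral of $\prod_q\sqrt{\mu_q}\,e^F$ is bounded. Lemma \ref{lem_regular}(i) and \eqref{eq_marginal} now show that $\eta$ concentrates on $\mathcal M(\theta)$.

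Given $\eta$, a graph $H$ is a component of $y$ with probability at most $z(H)$. Hence \eqref{eq_small} gives both assertions on $y$. For bounded $b$ and $\tau$ in the relevant compact set, $\nu_{b,\tau}$ has a bounded density with respect to a product of Poisson distributions with bounded means. A union bound gives $\max_id_i=o_\PP(\log n)$.

\emph{Step 4: proof of (iii) and (iv).} Write
\[
I_n=\prod_qq\,\one\{q\text{ divides }A_q\}=\sum_u\prod_ie^{\mathrm i\langle u,a_i\rangle},
\]
where $u$ runs over $\prod_q\frac{2\pi}q\{0,\dots,q-1\}$. Condition on a pair $(\eta,y)$ that is typical in the sense of (ii). Each $a_i$ takes each of the values $0$ and $\mathbf e_q$ with probability at least $c$. So for $u\ne0$ and large $n$, the conditional expectation of $\exp\{\mathrm i\langle u,a_i\rangle+\mathrm in^{-1/2}f(a_i,b_i)\}$ has modulus at most $1-c$. Therefore
\begin{equation}\label{eq_char}
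\tilde\E\big[I_ne^{\mathrm iW_n(f)}\mid\eta,y\big]=\tilde\E\big[e^{\mathrm iW_n(f)}\mid\eta,y\big]+o(1).
\end{equation}
By (i), (ii), the law of large numbers and Lemma \ref{lem_config}, we have $\chi^\ast-c\,h(\tau)I_n\to0$ in $L^1(\tilde\PP)$, where $h$ is continuous and positive. Taking $f=0$ in \eqref{eq_char} gives $\tilde\E[\chi^\ast]=c\,\tilde\E[h(\tau)]+o(1)$. This is bounded away from zero, and (iii) follows from \eqref{eq_density}.

If $\theta$ is regular, then $\tau\to\tau^\star$ in probability. Hence $\tilde\E[\chi^\ast]\to c\,h(\tau^\star)$, and the density in \eqref{eq_density} equals $I_n+o(1)$ in $L^1(\tilde\PP)$. Now (iv) follows from \eqref{eq_char} and Lyapunov's central limit theorem, since $b_i=0$ for all but $o(n)$ vertices.

\emph{Step 5: proof of (v).} By Lemma \ref{lem_cluster}, $F_n=F+n^{-1}\log\Xi_n$ converges to $F$ locally uniformly, together with its derivatives. For $\theta'$ near $\theta$ and large $n$, the function $F_n(\cdot,\theta')$ is therefore strictly concave on a fixed ball around $\eta^\star$ and has an interior maximum there. Let $\psi_n(\theta')$ be the maximal value. The Hessian of $\psi_n$ is a Schur complement of the Hessian of $F_n$ at the maximiser, so it converges uniformly to that of $\psi$. Laplace's method, with Step 3 controlling the integral outside the ball, gives
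\[
\tilde Z_n(\theta_n)=(1+o(1))\Big(\frac{2\pi}n\Big)^{|Q|/2}\frac{\prod_q\sqrt{m_q}}{\det(-\nabla_\eta^2F(\eta^\star,\theta))^{1/2}}\,e^{n\psi_n(\theta_n)}.
\]
Inserting this in \eqref{eq_density} proves (v).
\end{proof}

\begin{Theorem}\label{thm_structure}
Let $\theta\in\Theta$ and $\X\sim\PP_\theta$. The expected number of edges in defects is $O(n^{1-\kappa})$, and the largest degree is $o_\PP(\log n)$. There are $K,\varepsilon>0$ such that, with probability tending to one, $\cE(\X)\le Kn$ and the average local clustering coefficient is at least $\varepsilon$. If $\theta$ is regular, then the empirical distribution of $a_1,\dots,a_n$ converges in probability to $\nu_{0,\tau^\star}$, and $\bar a_q\to m_q$ in probability.
\end{Theorem}

\begin{proof}
By Proposition \ref{prop_comp}(iii) it is enough to argue under $\tilde\PP$, where we use (i), (ii) and the law of large numbers. For the clustering coefficient, fix $q\in Q\setminus\{2\}$. A positive fraction of the vertices have $a_i=\mathbf e_q$ and $b_i=0$, and the neighbourhood of such a vertex is complete.
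\end{proof}

\begin{Remark}
By Lemma \ref{lem_Q}, for $\lambda<2$ almost all edges in triangles lie in exactly one triangle. For $\lambda>2$ almost all of them lie in cliques of size at least four. At the customary value $\lambda=2$, both $3$-cells and $4$-cells occur in linear numbers. In setting (a) the degree bound is asymptotically never attained, so all permitted choices of $D_n$ give the same law up to $o(1)$ in total variation.
\end{Remark}

\subsection{Asymptotic normality}

\begin{Theorem}\label{thm_lan}
Let $\theta$ be regular, and put $S_n=n^{-1/2}(s(\X)-\E_\theta s(\X))$. Under $\PP_\theta$,
\[
S_n\xrightarrow{D}N(0,\cI(\theta)),\qquad\mathrm{Cov}(S_n)\to\cI(\theta),
\]
and for every $u\in\R^{2+p}$,
\[
\log\frac{d\PP_{\theta+u/\sqrt n}}{d\PP_\theta}(\X)=\langle u,S_n\rangle-\tfrac12u^\top\cI(\theta)u+o(1).
\]
The MLE $\hat\theta^{\mathrm{ML}}$ in the model \eqref{eq_model} exists with probability tending to one, and
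\[
\sqrt n(\hat\theta^{\mathrm{ML}}-\theta)=\cI(\theta)^{-1}S_n+o_\PP(1).
\]
\end{Theorem}

\begin{proof}
By Proposition \ref{prop_comp}(v), Taylor's theorem and \eqref{eq_hess},
\[
\log Z_n(\theta+u/\sqrt n)-\log Z_n(\theta)=\sqrt n\langle u,\nabla\psi_n(\theta)\rangle+\tfrac12u^\top\cI(\theta)u+o(1).
\]
So the moment generating function of $n^{-1/2}(s(\X)-n\nabla\psi_n(\theta))$ converges everywhere to that of $N(0,\cI(\theta))$. This implies convergence in distribution and of all moments. In particular $\E_\theta s(\X)=n\nabla\psi_n(\theta)+o(\sqrt n)$, which gives the assertions on $S_n$ and on the likelihood ratio.

The log-likelihood ratio is concave in $u$, so its expansion is uniform on compact sets. As $\cI(\theta)$ is positive definite and $S_n$ is tight, concavity places a maximiser within $o_\PP(1)$ of $\cI(\theta)^{-1}S_n$ and excludes maximisers elsewhere.
\end{proof}

\begin{Theorem}\label{thm_efficient}
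Let $\hat\theta$ be the clique Stein estimator.
\begin{itemize}
\item[(i)] If $\theta$ is regular and $\theta_n\to\theta$, then under $\PP_{\theta_n}$,
\[
\sqrt n(\hat\theta-\theta_n)\xrightarrow{D}N(0,\cI(\theta)^{-1}),\qquad B^\top\hat J^{-1}B\xrightarrow{\PP}\cI(\theta).
\]
Moreover $\sqrt n(\hat\theta-\hat\theta^{\mathrm{ML}})\to0$ in probability under $\PP_\theta$.
\item[(ii)] If $|Q|=2$, then $\sqrt n(\hat\theta-\theta)$ is tight under $\PP_\theta$ for every $\theta\in\Theta$, regular or not.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\theta_n\to\theta\in\Theta$. Under $\tilde\PP$, given $(\eta,y)$, the vector $\hat\tau$ is the MLE of $\tau$ from independent observations in exponential families. With probability tending to one, $\tau$ lies in a compact subset of the interior of their parameter space, the $b_i$ are bounded, and all but $o(n)$ of them vanish. The criterion in Definition \ref{def_est}, divided by $n$, then has Hessian $-\nabla^2\Lambda_0(\tau)+o(1)$ at $\tau$ and bounded third derivatives nearby. By concavity $\hat\tau$ exists with probability tending to one, and
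\begin{equation}\label{eq_tau}
\sqrt n(\hat\tau-\tau)=\nabla^2\Lambda_0(\tau)^{-1}\frac1{\sqrt n}\sum_i\big(t_{b_i}(a_i)-\nabla\Lambda_{b_i}(\tau)\big)+o_\PP(1)=O_\PP(1).
\end{equation}
Also $\bar a_q=\partial_q\Lambda_0(\tau)+o_\PP(1)$. By Proposition \ref{prop_comp}(iii), these statements hold under $\PP_{\theta_n}$ as well.

The definition of $\mu_q$ says that $\zeta_q=\eta_q-\gamma_q\log\mu_q$. Hence
\begin{equation}\label{eq_split}
\sqrt n(\hat\tau-\tau)=\sqrt n\big(\hat\xi-\xi(\theta_n)\big)-U_n,\qquad U_n=\Big(\big(\sqrt n\,\gamma_q\log(\mu_q/\bar a_q)\big)_{q\in Q},\,0\Big).
\end{equation}
By \eqref{eq_gamma} and the central limit theorem for the Gamma distribution, the conditional law of $U_n$ given $\X$ is asymptotically centred normal with covariance $\diag((\gamma_q/\bar a_q)_q,0)$. So $U_n$ is tight, and (ii) follows from \eqref{eq_tau} and \eqref{eq_split}.

Now let $\theta$ be regular. By \eqref{eq_tau} and Proposition \ref{prop_comp}(iv), the left-hand side of \eqref{eq_split} converges to $N(0,V^{-1})$. The first term on the right is a function of $\X$, and the conditional law of $U_n$ given $\X$ converges in probability to $N(0,\Omega)$. Taking characteristic functions gives
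\[
\E_{\theta_n}\big[e^{\mathrm i\langle u,\sqrt n(\hat\xi-\xi(\theta_n))\rangle}\big]\,e^{-u^\top\Omega u/2}\longrightarrow e^{-u^\top V^{-1}u/2}.
\]
Thus $\sqrt n(\hat\xi-\xi(\theta_n))\to N(0,J)$ in distribution. Since $\hat J\to J$ in probability, the first two assertions of (i) follow from \eqref{eq_info}.

Finally, let $(T,S)$ be a subsequential limit in law of $(\sqrt n(\hat\theta-\theta),S_n)$ under $\PP_\theta$. Apply what we have proved to $\theta_n=\theta+u/\sqrt n$. By Theorem \ref{thm_lan} and Le Cam's third lemma, $T$ has law $N(u,\cI^{-1})$ after tilting by $\exp(\langle u,S\rangle-u^\top\cI u/2)$. Differentiating its mean at $u=0$ shows that $\E[TS^\top]$ is the identity matrix. So $T-\cI^{-1}S$ is centred with covariance $\cI^{-1}-2\cI^{-1}+\cI^{-1}=0$. Together with Theorem \ref{thm_lan}, this gives the equivalence with the MLE.
\end{proof}

\begin{Remark}
At regular parameters, $n(\hat\theta-\theta)^\top B^\top\hat J^{-1}B(\hat\theta-\theta)$ converges to $\chi^2_{2+p}$, so confidence regions need no simulation either. The defects cannot simply be neglected at this precision. For $\lambda<2$, the pairs of triangles with a common edge have total weight $\sum z(H)$ of order $n^{1-1/(3\lambda)}$, which is much larger than $\sqrt n$. This is why Definition \ref{def_est} uses $\Lambda_{b_i}$ in place of $\Lambda_0$.
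\end{Remark}

\subsection{Comparison with pseudo-likelihood}

The MPLE $\hat\theta^{\mathrm{PL}}$ maximises the product, over all pairs $e$, of the conditional probabilities of the edge indicator $X_e$ given the others. It is the Stein estimator of \cite{FRX} for a single block. It is inefficient already in the simplest case.

\begin{Theorem}\label{thm_mple}
Suppose that Assumption \ref{ass}(a) holds with $p=0$ and $\lambda<2$, so that $m_2=e^{\theta_1}$ and $m_3=e^{3\theta_1+3\theta_2}/2$. Then
\[
\sqrt n(\hat\theta_2-\theta_2)\xrightarrow{D}N\Big(0,\frac2{m_2}+\frac1{3m_3}\Big),\qquad\sqrt n(\hat\theta^{\mathrm{PL}}_2-\theta_2)\xrightarrow{D}N\Big(0,\frac2{m_2}+\frac1{3m_3}+\frac2{9m_2^2}\Big).
\]
The ratio of the two variances is always below one, and it tends to zero as $m_2\to0$ with $m_3$ fixed.
\end{Theorem}

\begin{proof}
Every $\theta$ is regular, and $J=\diag(1/(2m_2),1/(3m_3))$. As $\theta_2=\zeta_3-2\zeta_2+\frac13\log2$, the first limit follows from Theorem \ref{thm_efficient}.

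Put a pair $e$ in class I, II or III according to whether its cell in $\X\cup\{e\}$ is a $2$-cell, a $3$-cell or a defect. Let $\pi_e$ be the conditional probability that $e$ is present, and $\Delta_es=s(\X\cup\{e\})-s(\X\setminus\{e\})$, so that $\|\Delta_es\|\le CD_n$. The class, $\pi_e$ and $\Delta_es$ do not depend on $X_e$, and they are determined by the edges meeting $S(e)$.

We first show that class III is negligible. Its contribution to the gradient of the log pseudo-likelihood is $\sum_eY_e$, where $Y_e=\one\{e\in\mathrm{III}\}(X_e-\pi_e)\Delta_es$. For $e\ne f$, the event $\{f\cap S(e)=e\cap S(f)=\emptyset\}$ is determined by the other indicators. On this event $Y_e$ and $Y_f$ are conditionally independent and centred. For a given $e$, at most $CD_n^3$ pairs $f$ with a shared partner violate this condition. By Theorem \ref{thm_structure},
\[
\E\Big\|\sum_eY_e\Big\|^2\le CD_n^5\,\E\sum_{e\in\mathrm{III}}|X_e-\pi_e|\le CD_n^5\,\E[\cE(y)]=o(n).
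\]
Within distance $O(n^{-1/2})$ of $\theta$, the contribution of class III to the Hessian has norm at most $CD_n^2\sum_{e\in\mathrm{III}}\pi_e=o_\PP(n)$. So on such neighbourhoods its contribution to the log pseudo-likelihood is constant up to $o_\PP(1)$.

With probability tending to one the degree bound affects no pair, and classes I and II contribute two binomial log-likelihoods. Class I has logit $\theta_1-\log n$ and $n\bar a_2/2$ successes in $n^2/2-O(nD_n^2)$ trials. Class II has logit $\theta_1+3\theta_2$ and $n\bar a_3$ successes. Its number of failures is $M=\sum_i\binom{a_{i,2}}2$, up to a multiple of the number of four-cycles that contain a $2$-cell. There are at most $nD_n^3$ paths of length three, and $\pi_e\le C/n$ in class I, so the expected number of such four-cycles is $O(D_n^3)$.

Up to $o_\PP(n^{-1/2})$, the maximiser $\check\theta$ of the two binomial terms therefore satisfies $\check\theta_1=\log\bar a_2$ and $\check\theta_1+3\check\theta_2=\log(n\bar a_3/M)$. Comparing with Example \ref{ex} and expanding the logarithm, we find $\check\theta_1=\hat\theta_1+o_\PP(n^{-1/2})$ and
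\[
3\sqrt n(\hat\theta_2-\check\theta_2)=\sqrt n\log\frac{2M}{n\bar a_2^2}+o_\PP(1)=\frac{W_n(f)}{m_2^2}+o_\PP(1),\qquad f=a_2(a_2-1)-2m_2a_2 .
\]
Under the product Poisson distribution $\nu_{0,\tau^\star}$, the function $f$ has variance $2m_2^2$ and is uncorrelated with $a_2$ and $a_3$. By \eqref{eq_tau} and Example \ref{ex}, $\sqrt n(\hat\theta-\theta)$ is, up to $o_\PP(1)$, linear in $\sqrt n(\eta-\eta^\star)$, $W_n(a_2)$ and $W_n(a_3)$. Proposition \ref{prop_comp}(iv) shows that it is asymptotically independent of $W_n(f)$. This gives the second limit with $\check\theta$ in place of $\hat\theta^{\mathrm{PL}}$.

The binomial terms have curvature of order $n$, and the log pseudo-likelihood is concave. Hence $\hat\theta^{\mathrm{PL}}-\check\theta=o_\PP(n^{-1/2})$.
\end{proof}

\begin{Remark}
Our results treat the decay as known and do not cover vertex covariates. Unlike the bounds in \cite{FRX}, they are asymptotic, and the exponent $\kappa$ delivered by the proof is small. We have not determined the rate of the MPLE for $\lambda\ge2$.
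\end{Remark}

\appendix

\section{Auxiliary results for Section \ref{sec_comp}: defects}

Let $\mathcal H_{i,m}$ be the set of connected graphs on subsets of $[n]$ which contain the vertex $i$, have $m$ edges, and all of whose cells are defects. Let $\sigma(H)=\sum_j\binom{d_j(H)}2$ be the number of two-stars of $H$.

\begin{Lemma}\label{lem_count}
There is $\delta=\delta(\lambda)>0$ such that, for all $n,m\ge1$ and $0<\rho\le1$,
\[
\sum_{H\in\mathcal H_{i,m}}n^{-\varphi(H)}e^{-\rho\sigma(H)}\le\big(16\rho^{-1}n^{-\delta}\big)^m.
\]
\end{Lemma}

\begin{proof}
Put $\bar q=\max Q$ and fix $H\in\mathcal H_{i,m}$. All shared partners are taken in $H$.

\emph{Step 1: many edges are loose.} Call an edge $e$ \emph{tight} if $|S(e)|\in Q$ and $S(f)\subset S(e)$ for every $f$ linked to $e$. Call it \emph{loose} otherwise. Suppose that $e=uv$ and all edges linked to it are tight. Then $S(ur)=S(e)$ for each shared partner $r$ of $e$, so $S(e)$ spans a clique. An edge $rr'$ between two shared partners is linked to the tight edge $ur$, so $S(rr')\subset S(e)$. Thus every triangle on an edge of the clique lies inside the clique. The clique is then a $q$-cell with $q\in Q$, which is excluded.

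So each tight edge $e$ is linked to a loose edge $f$, and $|S(f)|\le|S(e)|\le\bar q$. Such an $f$ is linked to at most $2(\bar q-2)$ edges. It follows that at least $m/(2\bar q)$ edges are loose.

\emph{Step 2: a small generating set.} Say that $H_0\subset H$ \emph{generates} $H$ if all of $H$ is reached from $H_0$ by repeatedly adding the third edge of a triangle of $H$. Order the vertices uniformly at random, and order the edges lexicographically by their earlier and then their later endpoint.

Discard an edge $e=uv$ if the first vertex of $S(e)$ is a shared partner $r$. This has probability $k_e/(k_e+2)$, and $e$ is then generated by the earlier edges $ru$ and $rv$.

If $e$ is loose and $|S(e)|\in Q$, we can name its endpoints $u,v$ and fix a shared partner $r$ so that $ur$ has a shared partner $j\notin S(e)$. Discard $e$ also if $j,v,r$ are, in this order, the first three vertices of $S(e)\cup\{j\}$. This event is disjoint from the previous one and has probability at least $(\bar q+1)^{-3}$. On it the edges $ju$, $jr$ and $vr$ precede $e$, and they generate first $ur$ and then $e$.

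By induction along the order, the remaining edges generate $H$. A tight edge remains with probability $2/(k_e+2)=\varphi(k_e)$. By Lemma \ref{lem_Q} and the previous paragraph, a loose edge remains with probability at most $\varphi(k_e)-\delta_0$, for some $\delta_0=\delta_0(\lambda)>0$. With $\delta=\delta_0/(2\bar q)$, there is therefore a generating set $H_0$ with
\begin{equation}\label{eq_gen}
\cE(H_0)\le\varphi(H)-\delta m.
\end{equation}

\emph{Step 3: enumeration.} Closing triangles changes neither the vertex set nor the components. So $H_0$ is connected and contains $i$. There are at most $(4n)^g$ such graphs with $g$ edges, because a depth-first traversal from $i$ is described by $2g$ forward or backward steps and one vertex label for each forward step.

Fix $H_0$ and run the following random procedure. While there is a non-adjacent pair which has a shared partner in the current graph and has not yet been examined, examine the first such pair, and add it with probability $1-e^{-\rho}\ge\rho/2$. Suppose that $H_0$ generates $H$. If every decision agrees with $H$, the procedure returns $H$, after at most $m$ acceptances and at most $\sigma(H)$ rejections. So it returns $H$ with probability at least $(\rho/2)^me^{-\rho\sigma(H)}$.

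Hence the sum of $e^{-\rho\sigma(H)}$ over all $H$ with $m$ edges generated by $H_0$ is at most $(2/\rho)^m$. By \eqref{eq_gen}, the sum in the lemma is at most
\[
\sum_{g=1}^m(4n)^g\,n^{-g-\delta m}(2/\rho)^m\le\big(16\rho^{-1}n^{-\delta}\big)^m.\qedhere
\]
\end{proof}

We use the following special case of the criterion of Koteck\'y and Preiss.

\begin{Theorem}[\cite{KP}]\label{thm_kp}
Consider finitely many graphs $H$ with non-empty vertex sets and complex weights $z(H)$. Suppose that $\sum_{H:\,i\in V(H)}|z(H)|e^{|V(H)|}\le1$ for every vertex $i$. Then the sum, over all collections of pairwise vertex-disjoint graphs, of the product of their weights is non-zero.
\end{Theorem}

\begin{Lemma}\label{lem_cluster}
Let $z$ and $\Xi_n$ be as in \eqref{eq_marginal} and \eqref{eq_activity}, with $z(H)=0$ if $H$ violates the degree bound. Put $\kappa=\delta/2$, and let $\theta$ range over a compact subset of $\Theta$. For large $n$, all $\eta\in\R^Q$, all $i$ and all $m\ge1$,
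\begin{equation}\label{eq_small}
\sum_{H\in\mathcal H_{i,m}}|z(H)|\le n^{-\kappa m},
\end{equation}
and $0\le\log\Xi_n\le2n^{1-\kappa}$. Every derivative of $n^{-1}\log\Xi_n$ tends to zero locally uniformly on $\R^Q\times\Theta$.
\end{Lemma}

\begin{proof}
By \eqref{eq_omega}, $e^{\Lambda_b(\tau)-\Lambda_0(\tau)}\le C\omega(b)$ for all $\eta$ and $b$. Also $|V(H)|\le2m$ and $\cG(H)\le\lambda m$. We claim that
\[
z(H)\le C^mn^{-\varphi(H)}e^{-\rho\sigma(H)}
\]
for some $\rho\in(0,1]$ with $\rho=n^{-o(1)}$. In setting (b), take $\rho=\min(1,|\vartheta_p|)$. In setting (a), take $\rho=1/D_n$ and use $\sigma(H)\le mD_n$. Lemma \ref{lem_count} now gives \eqref{eq_small}. The bound on $\Xi_n$ follows from $1\le\Xi_n\le\exp\sum_Hz(H)$.

Fix a real point $(\eta,\theta)$. On a small complex ball around it, the series $e^{\Lambda_b(\tau)}$ is holomorphic with modulus at most $e^{\Lambda_b(\mathrm{Re}\,\tau)}$, and $e^{\Lambda_0(\tau)}$ is bounded away from zero. So the weights $z(H)$ are holomorphic on this ball and satisfy \eqref{eq_small} there for large $n$. By Theorem \ref{thm_kp}, $\Xi_n$ has no zero in the ball. Thus $\log\Xi_n$ is holomorphic, has real part at most $2n^{1-\kappa}$, and lies in $[0,2n^{1-\kappa}]$ at the centre. The Borel--Carath\'eodory inequality, applied on complex lines, gives $|\log\Xi_n|\le Cn^{1-\kappa}$ on the ball of half the radius. Cauchy's estimates complete the proof.
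\end{proof}

\section{Auxiliary results for Section \ref{sec_comp}: short cycles}

The following lemma adapts the cycle count for the configuration model \cite{Bol} to groups of several sizes.

\begin{Lemma}\label{lem_config}
Consider a sequence of pairs $(y,\mathbf a)$ such that $q$ divides $A_q$ for all $q\in Q$ and $\max_id_i\le\log n$. Suppose that $\cE(y)\le n^{1-\kappa/2}$, that the components of $y$ have bounded size, and that the first and second empirical moments of the $a_i$ converge to those of $\nu_{0,\tau}$ for some fixed $\tau$. Then
\[
\chi(y,\mathbf a)\to h(\tau):=\exp\Big(-\sum_{\ell=1}^3\frac{\tr N^\ell}{2\ell}\Big),\qquad N_{qq'}=(q-1)\frac{\int a_q(a_{q'}-\one\{q=q'\})\,d\nu_{0,\tau}}{\int a_q\,d\nu_{0,\tau}}.
\]
\end{Lemma}

\begin{proof}
Form the bipartite incidence multigraph whose nodes are the vertices and the groups, with one edge for each stub. In the graph obtained from the cliques, an incidence cycle of length $2$ produces a loop, and one of length $4$ produces a double edge. One of length $6$ produces a triangle with edges in different cliques. In each case the outcome is not admissible.

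Conversely, suppose that there are no such cycles, and that no two vertices of the same component of $y$ are within incidence distance $4$. Then the cliques and $y$ are edge-disjoint, and every triangle lies in one clique or in $y$. So the outcome is admissible. Two given vertices are within incidence distance $4$ with probability $O((\log n)^4/n)$, and there are $O(n^{1-\kappa/2})$ pairs to consider. The condition involving $y$ therefore holds with probability tending to one.

It remains to count cycles. An incidence cycle of length $2\ell$ is specified, in $2\ell$ ways, by a sequence of $\ell$ distinct vertices and an ordered pair of distinct stubs at each. The second stub at each vertex must have the same type $q_j$ as the first stub at the next vertex. These $\ell$ pairs of stubs lie together in $\ell$ distinct groups with probability $(1+o(1))\prod_j(q_j-1)/A_{q_j}$. Summing over the choices shows that the expected number of such cycles tends to $\tr N^\ell/(2\ell)$. The restriction to distinct vertices changes the sum by $O((\log n)^C/n)$.

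The same calculation applies to tuples of node-disjoint cycles, and gives the product of the limits. A union of distinct cycles which are not node-disjoint has more edges than nodes. The expected number of copies of a fixed incidence pattern with $j$ nodes and $j'$ edges is $O((\log n)^Cn^{j-j'})$, so such unions contribute $o(1)$. Hence the factorial moments of the total number of cycles of length $2$, $4$ or $6$ converge to those of a Poisson variable with mean $\sum_{\ell\le3}\tr N^\ell/(2\ell)$.
\end{proof}

\end{document}
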